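# A Short Proof that Generating Optimal Left-Deep Trees with Cross Products is NP-Complete for Star Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluet and Moerkotte showed that generating an optimal left-deep processing tree, with cross products allowed, is NP-complete for star queries [1]. The cost of a tree is the sum of its intermediate result sizes, and numbers are written in binary. Their proof sorts the relations on both sides of the center, estimates two series, and distinguishes several cases for the ratio of two products.

We prove the same theorem by a direct reduction from Exact Cover which needs none of these steps. In any cheap plan, the two intermediate results next to the center have sizes $x$ and $y$ with $xy=T^2$, where $x$, $y$ and $T$ are multiples of one large number. Divisibility then forces $x=y=T$, and this equality exhibits an exact cover.

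## 1 Introduction

The difficulty of ordering joins depends on which plans the optimizer may use. Without cross products, optimal left-deep trees for acyclic query graphs can be found in polynomial time for a class of cost functions [4, 6] that includes the sum of the intermediate result sizes, $C_{out}$ [1]. Cross products, however, can make a plan cheaper [8]. Cluet and Moerkotte proved that admitting them makes the problem NP-complete under $C_{out}$, even if the query graph is a star [1, Theorem 13]. They named this problem LD-X-Star.

Their proof is the only earlier one we know, and we keep three of its ideas. Sets are encoded as products of primes, as in Yao's reduction for Subset Product (see [2, p. 224]). A satellite of size $a$ gets selectivity $1/a^2$. Finally, the center gets a square size $T^2$, so that the results just before and just after the center is joined contribute $x+T^2/x$ to the cost. This is least at $x=T$.

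The work in [1] lies in showing that the remaining cost terms cannot move this minimum. There, both halves of the plan are sorted by an ordering lemma, and their costs are expanded into nested series and estimated. One element receives a special weight, and its position is tracked. The loss for $x\ne T$ is then bounded by a case analysis on $T/x$, a parity argument and a polynomial inequality.

We replace these steps by a divisibility argument. We add two satellites whose sizes are multiples of a large number $M$, and we let the size of the center be the product of all satellite sizes. A cheap plan must put the two new satellites on opposite sides of the center. Then $x+T^2/x-2T$ is a nonnegative multiple of $M$, so it is either zero or too large. The lower bound thus uses only two terms of the cost and ignores the order within each half. In the intended plan, all other terms have one trivial upper bound.

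The devices we use have precedents. Adding two items in order to balance an instance is the multiplicative form of Karp's reduction from Knapsack to Partition [5]; for the hardness of Product Partition, see [7]. Scheufele and Moerkotte used a prime encoding to prove that optimizing bushy trees of cross products is NP-hard [10]. As we recall it, their reduction also adds two large relations, and we claim no novelty for that device. Ottavy et al. relate the bushy problem to Product Partition and use the bound $x+y\ge 2\sqrt{xy}$ [9]. Xu et al. scale dimensions by a large factor in a hardness proof for contracting star-shaped tensor networks [11]. These papers treat other plan spaces or cost functions, and our proof does not rely on their results. Beyond elementary arithmetic, it uses only the NP-completeness of Exact Cover and a polynomial bound on the $j$-th prime.

Section 2 defines the problem and computes the result sizes for the queries we need. Section 3 contains the reduction, and Section 4 concludes.

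## 2 Preliminaries and First Results

### 2.1 The Join-Ordering Problem

A *star query* consists of a *center* $R_0$ and *satellites* $R_1,\dots,R_r$. Each relation $R_i$ has a positive integer *size* $n_i$. Each satellite $R_i$ is connected to the center by a predicate of rational *selectivity* $f_i$, where $0<f_i<1$. There are no predicates between satellites.

A left-deep tree with cross products allowed is an arbitrary ordering $s=s_1\dots s_{r+1}$ of the relations. Its intermediate results correspond to the prefixes of $s$. A prefix whose satellites are the $R_i$ with $i\in J$ has size

$$
\prod_{i\in J}n_i \quad\text{if it does not contain } R_0,
\qquad\qquad
n_0\prod_{i\in J}f_in_i \quad\text{if it does.}
$$

Write $|s_1\dots s_j|$ for the size of a prefix. The cost $C=C_{out}$ has one term for each of the $r$ joins:

$$
C(s):=\sum_{j=2}^{r+1}|s_1\dots s_j| .
$$

**Definition 1.** *LD-X-Star* asks, for a star query and a bound $K$, whether some ordering $s$ has $C(s)\le K$. All integers, including numerators and denominators, are written in binary.

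We use two classical facts.

1. *Exact Cover* is NP-complete [5]. Its input is a finite set $U$ with nonempty subsets $S_1,\dots,S_m$. It asks for an *exact cover*, that is, a set $I\subseteq\{1,\dots,m\}$ such that every element of $U$ lies in $S_i$ for exactly one $i\in I$.
2. The $j$-th prime is $O(j\log j)$ (Chebyshev; see [3]). Hence trial division finds the first $j$ odd primes in time polynomial in $j$.

### 2.2 Mirrored Queries

**Definition 2.** A star query is *mirrored* if $n_0=n_1\cdots n_r$, and $n_i\ge 2$ and $f_i=1/n_i^2$ for $1\le i\le r$.

Such a query is determined by its satellite sizes. The next lemma explains the name.

**Lemma 3.** *In a mirrored query, the size of a prefix without the center is the product of the sizes of the satellites it contains. The size of a prefix with the center is the product of the sizes of the satellites it lacks.*

*Proof.* The first claim holds by definition. For the second,

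$$
n_0\prod_{i\in J}f_in_i=\frac{n_1\cdots n_r}{\prod_{i\in J}n_i}=\prod_{i\in\{1,\dots,r\}\setminus J}n_i. \qquad\square
$$

## 3 Star Queries

**Theorem 4.** *LD-X-Star is NP-complete, even for mirrored queries.*

*Proof.* The cost of an ordering is a sum of $r$ products, each of at most $2r+1$ input numbers. It can be computed exactly in polynomial time, so the problem is in NP.

*The reduction.* Let $U,S_1,\dots,S_m$ be an instance of Exact Cover. We may assume that every element lies in some set, since otherwise the answer is no. We may then assume that some element lies in two sets, since otherwise the answer is yes. Identify the elements of $U$ with the first $|U|$ odd primes, and put

$$
a_i:=\prod_{p\in S_i}p,\qquad A:=\prod_{i=1}^m a_i,\qquad B:=\prod_{p\in U}p,\qquad D:=A/B .
$$

By the two assumptions, $B$ and $D$ are nonempty products of odd primes, so $B,D\ge3$. By unique factorization,

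$$
I\text{ is an exact cover}\iff \prod_{i\in I}a_i=B. \tag{1}
$$

Let

$$
M:=(m+1)A,\qquad T:=MA=MBD,\qquad K:=2T+mA .
$$

Then $M\ge 3$ and

$$
K<2T+M\le 3T. \tag{2}
$$

We output the bound $K$ and the mirrored query that has

- $m$ *small* satellites $R_1,\dots,R_m$ of sizes $a_1,\dots,a_m$, and
- two *large* satellites $P$ and $Q$ of sizes $MD$ and $MB$, respectively.

Its center has size $A\cdot MD\cdot MB=T^2$. Every integer in the output is at most $T^2=(m+1)^2A^4$, and $A$ is a product of at most $m|U|$ polynomially bounded primes. The construction therefore takes polynomial time.

*An exact cover gives a plan of cost at most $K$.* Let $I$ be an exact cover. It is nonempty because $U$ is. Consider the ordering

$$
s=(R_i)_{i\in I}\;\;P\;\;R_0\;\;Q\;\;(R_i)_{i\in\{1,\dots,m\}\setminus I},
$$

with each group of small satellites in any order. Joining $P$ gives a result of size $B\cdot MD=T$. Joining $R_0$ then gives size $T^2/T=T$. Each of the other $m$ join results either contains only small satellites or lacks only small satellites. By Lemma 3, its size is at most $A$. Hence $C(s)\le 2T+mA=K$.

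*A plan of cost at most $K$ gives an exact cover.* Let $C(s)\le K$. Let $x$ and $y$ be the products of the satellite sizes to the left and to the right of $R_0$ in $s$, so that $xy=T^2$.

Every satellite has size at most $T/3$, because $a_i\le T/M$, $MD=T/B$ and $MB=T/D$. If $R_0$ took part in the first join, that result would have size at least $T^2/(T/3)=3T$, contrary to (2). So at least two satellites precede $R_0$. By Lemma 3, $x$ and $y$ are then two consecutive terms of $C(s)$, and

$$
x+y\le K. \tag{3}
$$

The sizes of $P$ and $Q$ have product $MT\ge 3T>K$. By (3), these two satellites lie on opposite sides of $R_0$. Thus $M$ divides both $x$ and $y$, and it also divides $T$. The inequality of arithmetic and geometric means, together with (2) and (3), gives

$$
2T=2\sqrt{xy}\;\le\;x+y\;<\;2T+M .
$$

The only multiple of $M$ in this range is $2T$. So the two means are equal, and $x=y=T$.

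Let $I$ index the small satellites on the same side of $R_0$ as $P$. Then $MD\prod_{i\in I}a_i=T=MDB$. By (1), $I$ is an exact cover. $\square$

An optimal ordering answers the question of Definition 1 for every $K$, so generating one is NP-hard. Since stars are trees, the hardness extends to tree queries.

In general, sizes computed from selectivities are only estimates and may even be fractional. The following observation, which the proof above does not need, shows that our instances do not exploit this.

**Observation 5.** *For every mirrored query there is a database with equality predicates on which all the stated sizes, selectivities and intermediate result sizes are exact.*

*Proof.* Let $R_0=\{1,\dots,n_1\}\times\dots\times\{1,\dots,n_r\}$. Let $R_i$ be the unary relation $\{n_i,\dots,2n_i-1\}$, joined by equality with attribute $i$ of $R_0$. The only matching value is $n_i$. Joining $R_0$ with the $R_i$, $i\in J$, therefore fixes the attributes in $J$ and leaves the others free, which gives the sizes of Lemma 3. In particular, the $i$-th predicate has selectivity $(n_0/n_i)/(n_0n_i)=1/n_i^2$. $\square$

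## 4 Conclusion and Future Work

We have reproved the NP-completeness of LD-X-Star under $C_{out}$ without any ordering lemma for optimal plans. Once the two results next to the center share a large divisor, the equality case of $x+y\ge2\sqrt{xy}$ suffices.

As in [1], the center in our reduction has exponentially many tuples, although its size takes only polynomially many bits to write. Neither reduction therefore settles the case in which all relation sizes are bounded by a polynomial in the number of relations. That case is a natural next question.
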